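# The Exact Price of an Ambiguous Decision Scenario

Claude

*Autonomous unpublished manuscript*

## Abstract

The rules of Nielsen and Jensen test whether a partial influence diagram is ambiguous and which observations a decision requires. One would like to sharpen them so that they also disregard whatever matters only a little. We determine how far this can be done from the graph and the ranges of the additive utility functions.

Fix an admissible order, and compare its optimum with the best strategy that can be executed under every admissible order. Over all finite state spaces, probabilities and utilities with the given ranges, the worst-case loss is exactly the least total range of a set of value nodes whose deletion makes any loss impossible. The same formula gives the cost of discarding a chance observation. With one value node, a required chance variable can thus be worth almost the whole utility range. The lower bound comes from an explicit realization with polynomially many bits per variable, and for discarded observations we show that exponentially many states can be necessary. Finally, deciding whether the worst-case loss over all admissible orders is at most a given number is $\Pi_2^p$-complete. Approximating it within $2^{(\log N)^{1-\delta}}$ on $N$ nodes is NP-hard for every fixed $\delta>0$.

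## 1 INTRODUCTION

A *partial influence diagram* (PID) leaves part of the temporal order of a decision problem open. [Nielsen and Jensen, 1999] give structural rules for recognizing when this is harmless, and for finding the variables that a decision requires. Their answers are yes or no. A modeller who is told that a diagram is ambiguous, or that an observation is required, would also like to know how much is at stake.

There is an easy way to get a number out of such rules: delete value nodes until the rules no longer object, and add up the ranges of the deleted utility functions. This bounds the loss, but the bound looks wasteful. An observation may be required only through a long chain of later decisions, each of which sees the observation and can compensate for an earlier mistake.

We prove that the easy bound is exact when the state spaces are unrestricted. Hence no rule that reads only the graph and the ranges can certify a smaller loss. We also prove that computing the bound is intractable.

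The closest earlier result is due to [van Merwijk et al., 2022]. They note that the completeness argument of Nielsen and Jensen has a gap, and they prove that a chance observation which survives the reduction of [Lauritzen and Nilsson, 2001] has *positive* value in some realization. Their theorem covers all soluble diagrams. For no-forgetting diagrams we replace positivity by the exact worst case, we allow information to be withheld from many decisions at once, and we bound the state spaces by a single exponential.

Worst-case values of information are also studied by [Berker et al., 2026]. They fix an explicit decision tree, maximize a ratio over one unrestricted nonnegative payoff function, and obtain a fractional colouring formula and a $\Sigma_2^p$-completeness result. Here the tree is not given, and the answer is governed by the way the utility is divided among the value nodes.

Section 2 defines the price of ambiguity. Section 3 determines it and examines the state spaces needed, and Section 4 treats its computation.

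## 2 PARTIAL INFLUENCE DIAGRAMS

A PID $\mathcal I$ is a directed acyclic graph with $N$ nodes, divided into chance nodes, decisions and value nodes. The value nodes have no children and form the set $\mathcal V$. The other nodes are called *variables*. Arcs into decisions are *informational*.

Let $\bar{\mathcal I}$ be the graph on the variables with the informational arcs removed, so that every decision is a root. Let $\mathrm{dec}(X)$ be the set of decisions that equal $X$ or are ancestors of $X$ in $\bar{\mathcal I}$. For a set of variables we take the union.

The temporal order $\prec$ of [Nielsen and Jensen, 1999] is generated as follows.

- A decision follows its parents and precedes its descendants.
- A chance variable that precedes no decision follows all decisions.
- For a chance variable $A$, if $D\prec D'$, $A\prec D'$ and $A\not\prec D$, then $D\prec A$.

We assume that $\prec$ is a strict partial order and is supplied with the graph. Its linear extensions $<$ are the *admissible orders*. The only property of $<$ needed for the lemmas of Section 3 is that every decision comes before its descendants in $\bar{\mathcal I}$.

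A *realization* specifies a finite nonempty state space for each variable, a conditional distribution for each chance variable, and a utility function for each value node. Note that the state spaces are part of the realization. The total utility is the sum of the utility functions. Given weights $w_\psi\ge0$, a *$w$-realization* is one with $0\le\psi\le w_\psi$ for every $\psi\in\mathcal V$. We write $w(S)=\sum_{\psi\in S}w_\psi$.

### 2.1 THE PRICE OF AMBIGUITY

A *strategy for $<$* gives each decision $D$ a function $\delta_D$ of the variables before it. The largest expected utility of such a strategy is $\mathrm{MEU}(<)$. A strategy is *order-free* if each $\delta_D$ reads only $\{X: X\prec D\}$, the variables that precede $D$ in every admissible order. The best order-free strategy attains $\mathrm{MEU}(\prec)$.

**Definition 1.** The *price of ambiguity* is
$$\pi(\mathcal I,w)=\sup\ \max_{<}\ \bigl(\mathrm{MEU}(<)-\mathrm{MEU}(\prec)\bigr),$$
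where the supremum is over $w$-realizations and the maximum is over admissible orders.

For positive weights, the price is zero exactly when every realization has a single strategy that is executable and optimal under all admissible orders. This is how we read "welldefined" in the presence of ties.

It is convenient to allow other restrictions on information as well.

**Definition 2.** A *pattern* $K$ for $<$ assigns to each decision $D$ a set $K(D)$ of chance variables before $D$. It is *nested* if $K(D')\subseteq K(D)$ for all $D'\in\mathrm{dec}(K(D))$. In a *$K$-strategy*, each $\delta_D$ reads only $K(D)$. The best $K$-strategy attains $\mathrm{MEU}(K)$.

This is the partial nestedness of [Ho and Chu, 1972]. Let $K_\prec(D)$ be the set of chance variables $A\prec D$. This pattern is nested, by transitivity. Substituting decision functions into one another turns an order-free strategy into a $K_\prec$-strategy, so $\mathrm{MEU}(K_\prec)=\mathrm{MEU}(\prec)$.

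## 3 DETERMINING THE PRICE

Fix an admissible order $<$ with decisions $D_1<\dots<D_n$. Let $P_j$ consist of $D_j$ and all variables before it.

### 3.1 SAFE SETS OF VALUE NODES

**Example 1.** Let $A<D_1<D_2$, with value nodes $\psi_1(A,D_2)$ and $\psi_2(D_1,D_2)$ of weights $w_1$ and $w_2$. Then $A$ is required for $D_1$, but not if either value node is deleted. So ignoring $A$ at $D_1$ costs at most $\min(w_1,w_2)$. If $A$ is uniform on $q$ states and each $\psi_i$ pays $w_i$ when its arguments agree, the cost is $(1-1/q)\min(w_1,w_2)$. □

We therefore need the required variables for every subset of $\mathcal V$. We use walks, which may repeat nodes and arcs. An inner position of a walk is a *collider* if both adjacent arcs point into it. Two nodes are d-connected given $Q$ exactly when some walk joins them whose colliders lie in $Q$ and whose other inner positions lie outside $Q$ (see [Shachter, 1998]).

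**Definition 3.** A *link at $D_j$* from $Z$ to $Y$ is a walk $Z=V_0,\dots,V_l=Y$ in $\bar{\mathcal I}$ such that

- $Z<D_j<Y$;
- $V_1,\dots,V_l$ are chance variables;
- an inner position is a collider if and only if its node lies in $P_j$.

A shortest link never arrives twice at a node with the same orientation of the arrival arc, so it has $l\le2N$. Links can be found by graph search.

**Definition 4.** Let $S\subseteq\mathcal V$. An *item* is a member of $S$ or a decision. The *scope* $\mathrm{sc}(M)$ of a value node $M$ is its set of parents, and the scope of a decision $D$ is $\mathrm{req}_S(D)$. An item $M$ is *handed to* the last decision in $\mathrm{dec}(\mathrm{sc}(M))$, if there is one.

For $j=n,\dots,1$, the set $\mathrm{req}_S(D_j)$ consists of the variables $Z<D_j$ such that, for some item $M$ handed to $D_j$, either $Z\in\mathrm{sc}(M)$ or there is a link at $D_j$ from $Z$ to a member of $\mathrm{sc}(M)$.

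A decision can be handed only to an earlier decision, so the recursion is well founded. It is adapted from Rules 1–4 of [Nielsen and Jensen, 1999]. We rely on no formal equivalence with those rules, and for that reason we include a proof of the familiar soundness property.

**Lemma 1.** *In every realization, the expectation of $\sum_{\psi\in S}\psi$ is maximized by a strategy in which each $\delta_D$ reads only $\mathrm{req}_S(D)$.*

*Proof.* Take expectations in the Bayesian network on $\bar{\mathcal I}$ with independent uniform decisions. Configurations of probability zero occur under no strategy and are disregarded. Backward induction computes
$$\rho_n=\mathbb E\Bigl[\sum_{\psi\in S}\psi\Bigm|P_n\Bigr],\qquad \rho_{j-1}=\mathbb E\bigl[\max_{D_j}\rho_j\bigm|P_{j-1}\bigr].$$
Let $\mathcal M_j$ consist of the members of $S\cup\{D_{j+1},\dots,D_n\}$ that are not handed to a decision later than $D_j$. We show that
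$$\rho_j=\sum_{M\in\mathcal M_j}\mathbb E[u_M\mid P_j],\tag{1}$$
where $u_M$ is a function of $\mathrm{sc}(M)$. For $j=n$ take $u_\psi=\psi$. Now assume (1) for $j$.

If $M\in\mathcal M_j$ is not handed to $D_j$, then the root $D_j$ is independent of $\mathrm{sc}(M)\cup(P_j\setminus\{D_j\})$. The term of $M$ then does not depend on $D_j$.

Suppose that $M$ is handed to $D_j$, and put $Q=\mathrm{req}_S(D_j)\cup\{D_j\}$. Then $\mathrm{sc}(M)\cap P_j\subseteq Q$. We claim that $Q$ d-separates $\mathrm{sc}(M)\setminus P_j$ from $P_j\setminus Q$.

If not, follow a connecting walk from some $Y\in\mathrm{sc}(M)\setminus P_j$ until its first node $Z\in P_j\setminus Q$. Its colliders lie in $P_j$ and its other inner positions do not. A decision on this walk, other than $Z$, would be later than $D_j$. It would also be an ancestor of a collider or belong to $\mathrm{dec}(Y)$. The first is impossible because the colliders lie in $P_j$, and the second because $M$ is handed to $D_j$. So the walk is a link and $Z\in Q$, a contradiction.

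The terms handed to $D_j$ are therefore functions of $Q$. Let $\delta_{D_j}$ maximize their sum, and let $u_{D_j}$ be the maximum. Both read only $\mathrm{req}_S(D_j)$. Conditioning on $P_{j-1}$ gives (1) for $j-1$. □

**Definition 5.** Let $\mathrm{base}_S(D)$ consist of the chance variables in $\mathrm{req}_S(D)$ together with $\mathrm{base}_S(D')$ for all decisions $D'\in\mathrm{req}_S(D)$. The set $S$ is *safe* for $<$ and $K$ if $\mathrm{base}_S(D)\subseteq K(D)$ for every $D$. The *cut value* is
$$\kappa(<,K,w)=\min\{w(\mathcal V\setminus S): S\text{ is safe}\}.$$

The empty set is safe, and safety can be checked in polynomial time. If $S$ is safe, substitution turns the strategy of Lemma 1 into a $K$-strategy. So for nonnegative utilities and any strategy $\Delta$ for $<$,
$$\mathrm{MEU}(K)\ \ge\ \sum_{\psi\in S}\mathbb E_\Delta[\psi].\tag{2}$$

### 3.2 A WORST-CASE REALIZATION - EXAMPLE AND CONSTRUCTION

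To match (2), we must stop later decisions from repairing an uninformed choice.

**Example 2.** Take arcs $D_1\to Y\leftarrow C$, a value node $\psi(A,C,D_2)$, and the order $A<D_1<Y<D_2<C$. Then $A$ is required for $D_1$. Rewarding $D_2$ for naming $A$ does not show this, since $D_2$ sees $A$ itself.

In essence, [van Merwijk et al., 2022] let $C$ contain one random bit for each option of $D_1$. The variable $Y$ reveals the bit chosen by $D_1$, and $D_2$ is asked for the bit indexed by $A$. An uninformed strategy still succeeds at least half of the time. Moreover, $C$ has exponentially more states than $D_1$, and this growth recurs when the device is nested. □

We keep the idea that a decision must authenticate what it passes on, but use the algebraic manipulation detection code of [Cramer et al., 2008]. The code is carried across colliders by sums, as in the parity constructions of [Lee and Bareinboim, 2020] and [Everitt et al., 2021]. Every decision will report its entire chance past, and we authenticate along a link between every linked pair. This lets one realization serve all sets $S$ at once.

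Let $\mathbb F$ be a finite field of characteristic 2, whose size is fixed below.

**Channels.** For every triple $c=(j,Z,Y)$ admitting a link at $D_j$ from $Z$ to $Y$, fix a shortest link $V_0,\dots,V_l$. We call $c$ a *channel* of *level* $j$. Its *entry position* is $e=0$ if the first arc points into $Z$, and $e=1$ otherwise.

Each position $i\ge e$ gives the chance variable $V_i$ a *slot*, which holds an element of $\mathbb F^2$. The slot is *open* if $V_i\in P_j$. The slot at position $l$ is the *end slot*. Let $h=O(N^4)$ be the number of field elements in all slots together.

**States.** Each chance variable has a *label* in $\mathbb F^{h+1}$. Its label and slots form its *core*. A *$j$-table* $T$ states a core, truly or falsely, for each chance variable before $D_j$. For $i<j$, its restriction to an $i$-table is $T|_i$.

The value $T_j$ of $D_j$ is a $j$-table. The value of a chance variable $V$ is its core together with a copy of the value of each decision in $\mathrm{dec}(V)$.

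**Messages.** For $Z<D_j$, the *message* $\mu_j(Z)$ lists

- the label of $Z$ and its slots of level less than $j$, if $Z$ is a chance variable;
- the values $T_i$ of the decisions $D_i\in\mathrm{dec}(Z)$.

For a $j$-table $T$, the *stated message* $\mu_j(Z;T)$ is the same list with the core read from $T$ and each $T_i$ replaced by $T|_i$. We fill all messages with zeros to a common odd length $L=O(N^6)$, and put
$$f(s,\mu)=s^{L+2}+\sum_{i=1}^L\mu^{(i)}s^i\qquad(s\in\mathbb F,\ \mu\in\mathbb F^L).$$

**Probabilities.** All random choices below are independent and uniform. Labels are random, and copies are inherited from parents. In a channel $c=(j,Z,Y)$, the node $V_e$ privately draws $s_c\in\mathbb F$ and forms the *seal*
$$\sigma_c=\bigl(s_c,\ f(s_c,\mu_j(Z))\bigr).$$
A slot at a position into which no adjacent arc of the walk points holds a random *pad*. Any other slot holds the sum of the slots at the adjacent positions that point into it, with a missing slot counting as zero. The seal is added at position $e$.

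These rules define a conditional distribution for each chance variable given its parents. Indeed, $Z$ is either $V_e$ or a parent of $V_e$, and each node can fill its slots in increasing order of level.

Open slots and pads alternate along the walk. Write them in order as $o_1,p_1,\dots,o_r,p_r$, where possibly $r=0$, and put $p_0=\sigma_c$. Then $o_t=p_{t-1}+p_t$, and the end slot equals $p_r$. Hence
$$\sigma_c=(\text{end slot})+o_1+\dots+o_r.\tag{3}$$

**Options and tests.** Let $T$ be a $j$-table and $y\in\mathbb F^2$. Add to $y$ the open slots of $c=(j,Z,Y)$ as stated in $T$, obtaining a pair $(s,t)$. We say that $c$ *accepts* $(T,y)$ if $t=f(s,\mu_j(Z;T))$.

The options of $D_k$ are the $k$-tables $T$ such that every channel $(j,Z,Y)$ with $Y<D_k$ accepts $T|_j$ together with the end slot stated in $T$.

A value node $\psi$ that is handed to $D_j$ *passes* if

1. $\mu_j(Z;T_j)=\mu_j(Z)$ for every parent $Z<D_j$ of $\psi$, and
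2. every channel $(j,Z,Y)$ with $Y$ a parent of $\psi$ accepts $T_j$ together with its true end slot.

Some parent of $\psi$ is $D_j$ or carries a copy of it, so passing is a function of the parents of $\psi$. A value node handed to no decision always passes. The utility is 1 for passing and 0 otherwise.

If all earlier tables are truthful, then by (3) the truthful table is an option. Truthful reporting passes every test.

### 3.3 THE CUT FORMULA

Say that $T_j$ is *correct on* $Z$ if $\mu_j(Z;T_j)=\mu_j(Z)$. A channel $(j,Z,Y)$ is *forged* in a run if it accepts $T_j$ with its true end slot although $T_j$ is not correct on $Z$.

**Lemma 2.** *Under any strategy for $<$, each channel is forged with probability at most $(L+1)/|\mathbb F|$.*

*Proof.* A run is determined by the lists $x$, $s$ and $p$ of all labels, all $s_c$ and all pads. Let $o$ list the open slots of all channels. We claim that the values of $P_j$, and all slots of level less than $j$, are functions of $x$, $o$ and the $s_c$ of level less than $j$.

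A slot of level at least $j$ on a variable before $D_j$ is open. This gives the claim for $j=1$, since the strategy determines $T_1$ from the earlier variables.

Assume the claim for $j$. The messages of level $j$ are then determined. Adding the $s_c$ of level $j$ determines the seals of that level, the pads $p_t=\sigma_c+o_1+\dots+o_t$, and hence all slots of that level. A chance variable before $D_{j+1}$ contains only its label, slots of level at most $j$, open slots, and copies of $T_1,\dots,T_j$. These are all determined, and so is $T_{j+1}$. This proves the claim.

The same step at level $n$ recovers the remaining pads. So $(x,s,p)\mapsto(x,s,o)$ is an injection between finite sets of equal size, and $(x,s,o)$ is uniform. By the claim, an $s_c$ of level $j$ is independent of the values of $P_j$.

Condition on those values, for $c=(j,Z,Y)$. This fixes $\mu=\mu_j(Z)$ and $\mu'=\mu_j(Z;T_j)$. It also fixes the difference $(\alpha,\beta)$ between the sums of the stated and the true open slots of $c$. By (3), a forgery means that $\mu'\ne\mu$ and
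$$f(s_c+\alpha,\mu')-f(s_c,\mu)-\beta=0.$$
The left side is a polynomial in $s_c$ of degree at most $L+1$. Its coefficient of degree $L+1$ is $(L+2)\alpha=\alpha$. If $\alpha=0$, the polynomial is nonzero because $\mu'\neq\mu$. In either case it has at most $L+1$ roots. □

**Lemma 3.** *Consider a run without forgeries, and let $S$ be the set of value nodes that pass. Then $T_j$ states the true label of every variable in $\mathrm{base}_S(D_j)$.*

*Proof.* We first show, by downward induction on $j$, that $T_j$ is correct on every $Z\in\mathrm{req}_S(D_j)$. Let $M$ be an item that puts $Z$ into this set. If $M\in S$, the assertion follows from the test of $M$ and the absence of forgeries.

Otherwise $M=D_k$ with $k>j$, and $T_k$ is correct on all of $\mathrm{sc}(D_k)$. Some $X$ in this scope has $D_j\in\mathrm{dec}(X)$, and correctness on $X$ gives $T_j=T_k|_j$. There are two cases.

- If $Z\in\mathrm{sc}(D_k)$, then $T_k$ is correct on $Z$. Since $\mu_j(Z)$ is a part of $\mu_k(Z)$, the restriction $T_j$ is correct on $Z$.
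- Otherwise there is a channel $(j,Z,Y)$ with $Y\in\mathrm{sc}(D_k)$. Its end slot is a part of $\mu_k(Y)$, so $T_k$ states it truly. Since $T_k$ is an option, the channel accepts $T_j$ with its true end slot. It is not forged, so $T_j$ is correct on $Z$.

Thus $T_j$ states the true labels of the chance variables in $\mathrm{req}_S(D_j)$, and $T_j|_i=T_i$ for every $D_i\in\mathrm{req}_S(D_j)$. Upward induction on $j$ finishes the proof. □

**Lemma 4.** *Let $K$ be nested, and let $A<D_j$ be a chance variable outside $K(D_j)$. Under any $K$-strategy, $T_j$ states the true label of $A$ with probability at most $1/|\mathbb F|$.*

*Proof.* The variables in $K(D_j)$ carry their labels, some slots, and copies of earlier decisions $D_i$ with $K(D_i)\subseteq K(D_j)$. By induction on $j$, the table $T_j$ is a function of the labels in $K(D_j)$ and the list of all slots. Once those labels are fixed, $T_j$ lies in a fixed set of at most $|\mathbb F|^h$ tables. The label of $A$ is still uniform on $\mathbb F^{h+1}$. □

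**Theorem 1.** *For every PID, admissible order $<$ and $\varepsilon\in(0,\frac12]$, there is a realization with $\{0,1\}$-valued utility functions and $2^{O(N^6\log(N/\varepsilon))}$ states per variable such that:*

*i) some strategy for $<$ makes every utility function equal to 1 with certainty;*

*ii) for every nested pattern $K$ and every $K$-strategy, the set $\{\psi:\psi=1\}$ is safe with probability at least $1-\varepsilon$.*

*Proof.* Let $|\mathbb F|$ be the least power of 2 that is at least $(N^3(L+1)+N^2)/\varepsilon$. A state consists of $O(N^6)$ field elements, which gives the size bound. Truthful reporting gives i).

There are at most $N^3$ channels and $N^2$ pairs $(A,D_j)$. By Lemmas 2 and 4, with probability at least $1-\varepsilon$ no channel is forged and no $T_j$ states a true label outside $K(D_j)$. In that event, Lemma 3 shows that the passing set is safe. □

**Theorem 2.** *For every admissible order $<$ and nested pattern $K$, the supremum of $\mathrm{MEU}(<)-\mathrm{MEU}(K)$ over all $w$-realizations is $\kappa(<,K,w)$. In particular,*
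$$\pi(\mathcal I,w)=\max_{<}\ \min\{w(\mathcal V\setminus S): S\text{ is safe for }<\text{ and }K_\prec\}.$$

*Proof.* The upper bound is (2) with $\Delta$ optimal. For the lower bound, multiply each utility function in Theorem 1 by its weight. Then $\mathrm{MEU}(<)=w(\mathcal V)$, while $\mathrm{MEU}(K)\le w(\mathcal V)-(1-\varepsilon)\kappa(<,K,w)$. □

Applied to the diagram that retains only the value nodes in $S$, Theorem 2 says that $S$ is safe exactly when no realization of that diagram incurs a loss. So the cut value does not depend on our choice of recursion.

**Corollary 1.** *Let $A<D$ be a chance variable. Remove $A$ from the domain of $\delta_D$, leaving all other domains intact. The supremum of the resulting loss over $w$-realizations is*
$$\min\{w(\mathcal V\setminus S): A\notin\mathrm{req}_S(D)\}.$$

*Proof.* The upper bound follows from Lemma 1, as in (2). For the lower bound, give each decision before $D$ a single option, which amounts to deleting it. By downward induction in Definition 4, this changes the required sets of $D$ and of later decisions only by removing the deleted decisions.

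Now $D$ is the first decision. Let $K$ give every decision all its chance predecessors, except that $A\notin K(D)$. This pattern is nested, and by substitution it describes the permitted strategies. A set $S$ is safe exactly when $A\notin\mathrm{req}_S(D)$, so Theorem 2 applies. □

If $A$ comes immediately before $D$, this is the cost of the transposition by which Nielsen and Jensen define *significance*. With one value node of weight 1, both this cost and the price of ambiguity are either 0 or 1.

There is also a multiplicative version, obtained by the same use of linear programming duality as in [Berker et al., 2026].

**Corollary 2.** *Let $K$ be nested. Let $\chi$ be the least value of $\sum_S\lambda_S$ over nonnegative weights on the safe sets with $\sum_{S\ni\psi}\lambda_S\ge1$ for all $\psi$. Then $\chi$ is the least constant such that $\mathrm{MEU}(<)\le\chi\,\mathrm{MEU}(K)$ in all realizations with nonnegative utility functions. If no such weights exist, no constant suffices.*

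*Proof.* Multiply (2) by $\lambda_S$ and sum over $S$. Conversely, duality gives $w\ge0$ with $w(\mathcal V)=\chi$ and $w(S)\le1$ for all safe $S$. In the realization used for Theorem 2, $\mathrm{MEU}(<)=\chi$ and $\mathrm{MEU}(K)\le1+\varepsilon\chi$. If some value node lies in no safe set, put all the weight on that node. □

### 3.4 THE SIZE OF THE STATE SPACES

The exponential state spaces of Theorem 1 cannot be avoided in general.

**Example 3.** Take arcs $B\to C_i\to Y_i\leftarrow D_{i-1}$ for $i=1,\dots,n$, a chance root $A$, and one value node $\psi(A,B,D_n)$ of weight 1. The informational arcs prescribe the order
$$A<D_0<Y_1<D_1<C_1<Y_2<D_2<C_2<\dots<Y_n<D_n<C_n<B.$$
There are $3n+4$ nodes. For $i\ge1$, the required set of $D_i$ contains $A$, $Y_i$ and $C_1,\dots,C_{i-1}$. For $i=n$ this follows from the scope of $\psi$ and the links to $B$. For smaller $i$, the decision $D_{i+1}$ is handed to $D_i$, and $Y_i\leftarrow C_i$ is a link at $D_i$.

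Finally $D_1$ is handed to $D_0$, so $A$ is required for $D_0$. By Corollary 1, ignoring $A$ at $D_0$ has worst-case cost 1. □

**Theorem 3.** *In any realization of Example 3 with $0\le\psi\le1$ in which $B$ has $q$ states, ignoring $A$ at $D_0$ costs at most $\sqrt{\ln q/(2n)}$. A cost of $\gamma$ therefore needs $q\ge e^{2\gamma^2n}$.*

*Proof.* The law of $(B,C_1,\dots,C_n)$ does not depend on the strategy. By the chain rule for mutual information, some $i$ satisfies
$$I(B;C_i\mid C_1,\dots,C_{i-1})\le(\ln q)/n.$$
Let $\Delta$ be optimal. We describe a randomized strategy that ignores $A$ at $D_0$.

Take $D_0,\dots,D_{i-1}$ arbitrarily. At $D_i$, draw a substitute $C_i'$ from $P(C_i\mid C_1,\dots,C_{i-1})$. Using $A,C_1,\dots,C_{i-1},C_i'$, privately simulate the values $D_0,Y_1,D_1,\dots,Y_i,D_i$ of a run of $\Delta$, and play the simulated $D_i$. Afterwards follow $\Delta$ on the simulated history, with $C_i'$ in place of $C_i$, extended by the real later observations.

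The relative entropy of the law of $(B,C_1,\dots,C_i)$ with respect to that of $(B,C_1,\dots,C_{i-1},C_i')$ is the mutual information above. By Pinsker's inequality, their total variation distance is at most $\sqrt{\ln q/(2n)}$. Given these tuples, the rest of the simulated run has the same conditional law as the rest of a true run of $\Delta$.

The arguments of $\psi$ in the simulated run are the real ones, so the expected utilities differ by at most this distance. Some deterministic strategy in the mixture does at least as well as the mixture. □

## 4 LIMITS ON ALGORITHMS

Example 1 might suggest that $\kappa$ is an ordinary graph cut. In fact the safe sets can encode any monotone circuit.

Let $g$ be a circuit of AND and OR gates, without constants and with at least one gate. Its inputs will be the value nodes, and $g(S)$ is its value when exactly the inputs in $S$ equal 1. A wire is *live* if it carries 1.

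We may assume that each gate has *left* and *right* incoming wires, and outputs 1 exactly when some left wire and some right wire are live. A binary AND gate has this form, and so does an OR gate after its wires are duplicated. Number the gates $H_1,\dots,H_m$ so that $H_1$ is the output and wires run from higher to lower numbers.

The PID $\mathcal I_g$ has a chance variable for each wire, chance variables $Y_1,\dots,Y_m$, and decisions $D_1,\dots,D_{m+1}$ and $J$. Its arcs are as follows.

- $D_i\to W$ for each left wire $W$ into $H_i$.
- $W\to Y_i$ for each right wire $W$ into $H_i$ and each wire $W$ leaving $H_i$.
- The parents of a value node are $D_{m+1}$ and the wires leaving that input.
- The informational arcs are $D_i\to D_{i+1}$, $W\to D_{i+1}$ for each wire $W$ into $H_i$, $Y_i\to D_i$ for $i\ge2$, and $Y_1\to J$.

The right wires are roots, and the graph is acyclic. Under $\prec$, the wires into $H_i$ lie between $D_i$ and $D_{i+1}$, as does $Y_{i+1}$ for $i<m$. The pair $Y_1\prec J$ is incomparable with all other variables. (To avoid barren nodes, a childless decision may be given a private value node. This affects nothing below.)

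**Lemma 5.** *In $\mathcal I_g$, a set $S$ is unsafe for $<$ and $K_\prec$ if and only if $Y_1<D_1$ and $g(S)=1$.*

*Proof.* Assume $S\ne\emptyset$, since the empty case is clear. Nothing is handed to $J$. Suppose first that $Y_1<D_1$.

All value nodes in $S$ are handed to $D_{m+1}$, so the decisions that receive an item form a descending chain. We show that for each $D_k$ in this chain, $\mathrm{req}_S(D_k)$ consists of

- the live wires that run from an input, or from a gate numbered at least $k$, to a gate numbered below $k$, and
- the variable $Y_k$, if $k\le m$ and $H_k$ outputs 1.

This is clear for $k=m+1$. Assume it for $k$. If $Y_k$ is required, so are all wires leaving $H_k$, and $Y_k$ contributes no further ancestor decision. Hence $D_k$ is handed to $D_i$, where $i$ is the largest index such that $\mathrm{req}_S(D_k)$ contains a left wire into $H_i$.

Taken in descending order, the gates strictly between $k$ and $i$ have no live left wire, so they output 0. If there is no such $i$, the same holds for all gates below $k$, and the chain ends. Otherwise every live wire into $H_i$ lies in $\mathrm{req}_S(D_k)$.

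Consider a link at $D_i$. The $Y$'s are sinks, so each of their inner positions is a collider. Wires are never colliders. If the link visits a wire $W>D_i$, the preceding node is the start or a collider, and so comes before $D_i$. This forces that node to be $Y_i$, and $W$ to be a right wire into $H_i$.

It follows that a link ending in a required $Y_k$ arrives from a wire leaving $H_k$. That wire is itself required, so such links add nothing. A link ending in a required wire exists exactly when a right wire into $H_i$ is live, that is, when $H_i$ outputs 1. Tracing such links backwards, their starts are exactly $Y_i$ and the wires leaving $H_i$. This proves the description for $D_i$.

Thus no decision lies in a required set, and $Y_1$ lies in a required set exactly when $g(S)=1$. Every other required variable precedes its decision under $\prec$. This proves the lemma when $Y_1<D_1$.

If $D_1<Y_1$, the argument for $i\ge2$ is unchanged and nothing precedes $D_1$. Then $S$ is safe. □

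We use two known results.

- Deciding the truth of $\forall z\,\exists y\,\varphi(z,y)$, with $\varphi$ in conjunctive normal form, is $\Pi_2^p$-complete [Wrathall, 1976].
- For each fixed $\delta>0$, it is NP-hard to approximate within $2^{(\log s)^{1-\delta}}$ the least number of ones in a satisfying assignment of a monotone formula of size $s$ [Dinur and Safra, 2004]; see also [Alekhnovich et al., 2001].

**Theorem 4.** *Given a PID with its order $\prec$, rational weights $w$ and a rational $\tau$, deciding whether $\pi(\mathcal I,w)\le\tau$ is $\Pi_2^p$-complete. For each fixed $\delta>0$, approximating $\pi(\mathcal I,w)$ within $2^{(\log N)^{1-\delta}}$ is NP-hard. Both lower bounds hold with unit weights.*

*Proof.* By Theorem 2, $\pi\le\tau$ says that every admissible order has a safe set $S$ with $w(\mathcal V\setminus S)\le\tau$. This is a $\Pi_2^p$ statement.

For a monotone formula $\Phi$, exchange AND and OR to obtain $g$ with $g(S)=1-\Phi(\mathcal V\setminus S)$. By Theorem 2 and Lemma 5, the price of $\mathcal I_g$ with unit weights is $\min\{|R|:\Phi(R)=1\}$. The diagram has linear size, which proves the approximation bound.

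Now take a sentence $\forall z_1\dots z_a\,\exists y_1\dots y_b\,\varphi$ with no empty clause. Let $\mathcal V$ be the set of all $2(a+b)$ literals. Let $\Phi(R)$ say that $R$ meets every clause and every complementary pair of literals. Build $\mathcal I_g$ as above.

For each universal literal $\ell$, with complement $\bar\ell$, add decisions $G_\ell$ and $J_\ell$, a chance root $A_\ell$, and informational arcs $D_{m+1}\to G_\ell\to J_\ell$ and $A_\ell\to J_\ell$. Give the value node $\ell$ the further parents $A_\ell$ and $G_{\bar\ell}$. The new chains $G_\ell\prec A_\ell\prec J_\ell$ follow $D_{m+1}$ and are mutually incomparable.

Say that an order *selects* $\ell$ if $A_\ell<G_{\bar\ell}$. No admissible order selects both $\ell$ and $\bar\ell$. Every assignment to $z$ is selected by an admissible order that begins with $Y_1$.

A universal literal $\ell\in S$ is now handed to $G_{\bar\ell}$. The new variables are isolated in $\bar{\mathcal I}$, so $\mathrm{req}_S(G_{\bar\ell})$ consists of the old parents of $\ell$, together with $A_\ell$ if $\ell$ is selected. Then $G_{\bar\ell}$ is handed to $D_{m+1}$, and the required sets of $D_1,\dots,D_{m+1}$ are as before. Since $A_\ell\not\prec G_{\bar\ell}$, the set $\mathcal V\setminus R$ is safe exactly when

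- $R$ contains all selected literals, and
- $D_1<Y_1$ or $\Phi(R)=1$.

Orders with $D_1<Y_1$ have cut value at most $a$. The sets $R$ with $\Phi(R)=1$ and $|R|\le a+b$ are precisely the satisfying assignments of $\varphi$. Hence $\pi\le a+b$ if and only if every assignment to $z$ extends to a satisfying assignment. □

## 5 CONCLUSION

Suppose that only the graph and the ranges of the additive utility functions are known. Then deleting value nodes and applying an exact structural test gives the best possible bound on the cost of an unspecified order, or of a discarded chance observation. The value of the best deletion is hard to compute and hard to approximate.

Any sharper rule must use further information about the model. Theorem 3 shows that the sizes of the state spaces can already help. We have not determined the worst case for prescribed state spaces. For constant accuracy, the number of bits per variable needed in Theorem 1 lies between $\Omega(N)$ and $O(N^6\log N)$, and the correct exponent remains open.
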